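# Counting the fractional weights in relaxed optimal experimental design with analytic kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors for a Bayesian linear inverse problem are commonly placed by relaxing the binary placement weights and rounding the relaxed optimum. We ask how many weights are actually left to round. We study A- and D-optimal design for a discretized integral equation whose kernel is analytic in the sensor location. The prior and noise covariances are multiples of the identity, and a fixed fraction of a uniform grid of $n=N^P$ candidates is selected in a rectangle of dimension $P\ge2$.

The fractional weights sit at grid points on a level set of an analytic function, and we count them by Diophantine methods. If the limiting level set contains no branch of a complex algebraic curve, every relaxed optimum has $O(n^\epsilon)$ fractional weights. Every feasible rounding that keeps the binary weights, thresholding included, then has integrality gap $O(n^{-2+\epsilon})$, and the exponent $2$ is optimal. We verify the condition for Laplace and band-limited kernels in every dimension and for Gaussian kernels in the plane. For kernels that are analytic on all of $\mathbb R^P$ and decay at infinity, the gap is $O(N^{-10/3+\epsilon})$ without that condition. In particular, two-dimensional gravity surveying leaves only $O(n^{1/6+\epsilon})$ weights to round.

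**Keywords** Optimal experimental design · Sum-up rounding · Integrality gap · Lattice points · Determinant method

**Mathematics Subject Classification** 62K05 · 90C10 · 11P21

## 1 Introduction

Choosing $n_0$ sensor locations out of $n$ candidates, so as to minimize the trace or the log-determinant of a posterior covariance matrix, is a convex integer program. It is usually treated by allowing weights in $[0,1]$ and rounding the solution. The resulting increase in the objective is called the integrality gap. For a fixed number of parameters, rounding has been studied extensively [10,12].

Yu and Anitescu [15] considered integral equations, for which the number of parameters grows with the number of candidates. They extended sum-up rounding (SUR) [13] to a grid with $N$ cells per side in $P$ dimensions. They showed that it perturbs the integrals defining the precision matrix by $O(N^{-1/2})$, and that the gap tends to zero. In their gravity surveying experiment, SUR outperformed thresholding, whose convergence appeared doubtful. Their subsequent work [16] treats analytic kernels and again proves convergence of the gap. Further results on multidimensional SUR, including convergence rates in control problems, are given in [8,9]. These rounding analyses apply to arbitrary relaxed weights, and they rely on a suitable ordering of the cells.

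An optimal weight vector is far from arbitrary, and both SUR and thresholding act only on its fractional entries. We therefore ask how many fractional entries there are. With $m$ parameters, the Carathéodory argument provides an optimum with at most $m(m+1)/2+1$ of them, which says nothing when $m$ is comparable to $n$. It is classical that a design with bounded density switches between its bounds on a level set of a sensitivity function [6,14]. Aarset [1] gives the corresponding optimality conditions for sensor placement and observes many binary weights numerically. The geometric picture familiar from bang-bang control [5] suggests one fractional weight for each cell cut by the level set. That would mean about $N^{P-1}$ weights and a gap of order $N^{-2}$. We know of no earlier bound that improves on this count.

Our starting point is that a weight can be fractional only if its grid point lies *exactly* on the level set, which is an arithmetic condition. For analytic kernels and a budget proportional to $n$, we obtain the following bounds. They hold for every relaxed optimum and every feasible rounding that keeps its binary entries.

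| Hypothesis | Fractional weights | Gap |
|---|---|---|
| The limiting level set has no algebraic branch | $O(n^{\epsilon})$ | $O(n^{-2+\epsilon})$ |
| $P=2$, and the limiting level set is a curve whose algebraic branches have least degree $\delta$ | $O(N^{1/\delta+\epsilon})$ | $O(N^{2/\delta-4+\epsilon})$ |
| The kernel is analytic on $\mathbb R^P$ and decays at infinity | $O(N^{P-5/3+\epsilon})$ | $O(N^{-10/3+\epsilon})$ |

The gap exponent in the first row cannot be improved, even for the best binary design. Both exponents in the second row are attained for every $\delta$, with SUR as the rounding. The third row shows that thresholding is asymptotically optimal in the experiment of [15].

We use the determinant method of Bombieri and Pila [4]. The counting theorems of Pila and Wilkie [11], Binyamini and Novikov [3], and Habegger [7] are uniform over definable families with finitely many parameters. Our level sets change with $N$ and depend on an unbounded number of parameters, so we prove a counting theorem for arbitrary convergent sequences of holomorphic functions. The use of Hilbert–Samuel functions to bound interpolation determinants follows [3]. We apply it to a limit of the ideals of the point sets being counted.

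Section 2 sets up the design problem and its limit. Section 3 proves the counting theorem. Section 4 derives the bounds above and checks their hypotheses for specific kernels. Section 5 gives lower bounds, and Sect. 6 discusses limitations.

## 2 Estimation framework

### 2.1 Parameter-to-observable map

We use the model of [15]. The observable is $\int_Y f(x,y)u_0(y)\,dy$ for $x\in\Omega$, where $\Omega\subset\mathbb R^P$, $P\ge2$, and $Y\subset\mathbb R^Q$ are closed rectangles with nonempty interior. The candidates $x_1,\dots,x_n$ are the midpoints of $n=N^P$ congruent cells, $N$ along each side of $\Omega$. The domain $Y$ is divided into cells $Y_1,\dots,Y_m$ of volume $\Delta_y$, with points $y_i\in Y_i$.

We let $N\to\infty$ through any infinite set of integers. The following assumption holds throughout.

**Assumption 1** The diameters of the $Y_i$ tend to zero, $n/m$ has a finite positive limit, and $n_0/n\to r\in(0,1)$. The kernel is real and not identically zero on $\Omega\times Y$. For some bounded connected open neighborhood $U\subset\mathbb C^P$ of $\Omega$, it extends continuously to $\overline U\times Y$ and is holomorphic in its first argument.

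We call $f$ *decaying* if, in addition, it has such an extension to a complex neighborhood of $\mathbb R^P$ and $\sup_y|f(x,y)|\to0$ as $|x|\to\infty$ in $\mathbb R^P$.

Constants may depend on the kernel, the model parameters, the sequence of discretizations and budgets, and $\epsilon$. They do not depend on $N$ or on the choice of optimum or rounding.

### 2.2 Design problems and rounding

With $F(k,i)=f(x_k,y_i)\Delta_y$, $W=\operatorname{diag}(w)$ and $\sigma,\sigma_{noise}>0$, the posterior covariance is
$$\Gamma_{post}(w)=\big(\sigma_{noise}^{-1}F^TWF+\sigma I_m\big)^{-1}.$$
Let $\phi(w)$ be its trace (A-optimality) or its log-determinant (D-optimality). The relaxed problem is
$$\min\ \phi(w)\quad\text{s.t.}\quad 0\le w_k\le1,\quad \sum_k w_k=n_0. \tag{1}$$
We write $\operatorname{fr}(w)$ for the number of entries of $w$ in $(0,1)$. An *admissible rounding* of $w$ is a feasible binary vector $\tilde w$ with $\tilde w_k=w_k$ whenever $w_k\in\{0,1\}$.

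Thresholding sets the $n_0$ largest entries to one and the rest to zero, and it is clearly admissible. SUR scans the entries in some order, starting from $s=0$. It sets $\tilde w_k=1$ if $s+w_k>\frac12$ and $\tilde w_k=0$ otherwise, and then adds $w_k-\tilde w_k$ to $s$. Since $s$ stays in $(-\frac12,\frac12]$, binary entries are unchanged. The final value of $s$ is an integer and hence zero. Thus SUR is admissible for every ordering.

### 2.3 The sensitivity function

Let $H=L^2(Y)$. We extend all inner products bilinearly to complex arguments. Put $\gamma_N=n\Delta_y/\sigma_{noise}$, which tends to some $\gamma>0$, and define
$$a_N(z)=\sqrt{\gamma_N}\sum_i f(z,y_i)1_{Y_i},\qquad a(z)=\sqrt\gamma\,f(z,\cdot),\qquad G_N(w)=\frac1n\sum_k w_k\,a_N(x_k)\otimes a_N(x_k).$$
Then $a_N\to a$ uniformly on $U$. In the orthonormal system $\Delta_y^{-1/2}1_{Y_i}$, the matrix of $G_N(w)$ is $\sigma_{noise}^{-1}F^TWF$. Hence $\phi(w)=\Phi(G_N(w))$ up to an additive constant, where
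$$\Phi(G)=\operatorname{tr}\big[(\sigma I+G)^{-1}-\sigma^{-1}I\big]\quad\text{or}\quad \Phi(G)=-\operatorname{tr}\log(I+G/\sigma).$$
Set $q=2$ in the first case and $q=1$ in the second.

Let $G$ and $G+E$ be positive semidefinite trace-class operators with norms below a fixed bound. With $M=(\sigma I+G+tE)^{-1}$, the second derivative of $t\mapsto\Phi(G+tE)$ is $q\|M^{q/2}EM^{1/2}\|_F^2$. Taylor's formula gives constants $c,C>0$ such that
$$c\|E\|_F^2\le\Phi(G+E)-\Phi(G)+\operatorname{tr}\big[(\sigma I+G)^{-q}E\big]\le C\|E\|_F^2. \tag{2}$$

Let $w$ solve (1). Its *sensitivity function*
$$\psi_N(z)=\big\langle(\sigma I+G_N(w))^{-q}a_N(z),\,a_N(z)\big\rangle$$
is holomorphic on $U$, and $\partial\phi/\partial w_k=-\psi_N(x_k)/n$. Optimality is therefore equivalent to the existence of a number $\tau_N$ with
$$w_k=1\ \text{ if }\psi_N(x_k)>\tau_N,\qquad w_k=0\ \text{ if }\psi_N(x_k)<\tau_N. \tag{3}$$

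**Lemma 1** *For feasible $v$, put $L(v)=\frac1n\sum_k|\psi_N(x_k)-\tau_N|\,|v_k-w_k|$. Then*
$$L(v)+c\|G_N(v-w)\|_F^2\le\phi(v)-\phi(w)\le L(v)+C\|G_N(v-w)\|_F^2. \tag{4}$$
*If $v$ agrees with $w$ outside a set $S$ of indices on which $|\psi_N(x_k)-\tau_N|\le1/n$, then $\phi(v)-\phi(w)=O(|S|^2/n^2)$.*

*Proof* Apply (2) with $E=G_N(v-w)$. Since $\sum_k(v_k-w_k)=0$, the linear term of the expansion is $\frac1n\sum_k(\tau_N-\psi_N(x_k))(v_k-w_k)$. By (3), this equals $L(v)$. For the last claim, $L(v)\le|S|/n^2$ and $\|G_N(v-w)\|_F=O(|S|/n)$. □

By (4), all solutions of (1) share the same $G_N(w)$ and $\psi_N$, and they satisfy (3) with the same $\tau_N$.

### 2.4 The limit of fine meshes

Let $\mu$ be normalized Lebesgue measure on $\Omega$, and put $G(w)=\int w\,a\otimes a\,d\mu$. The limiting problem is to minimize $\Phi(G(w))$ over measurable $w:\Omega\to[0,1]$ with $\int w\,d\mu=r$.

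**Lemma 2** *The limiting problem has a solution, and all solutions have the same operator $G_*$. Uniformly on $U$,*
$$\psi_N(z)\to\psi(z):=\big\langle(\sigma I+G_*)^{-q}a(z),\,a(z)\big\rangle.$$
*Moreover, $\tau_N\to\tau$, where $\tau$ is positive and is the unique number with*
$$\mu\{\psi>\tau\}\le r\le\mu\{\psi\ge\tau\}. \tag{5}$$

*Proof* Regard the solutions $w^N$ of (1) as step functions. Since $0<n_0<n$, condition (3) places $\tau_N$ between the extreme values of $\psi_N$ on the grid, so the $\tau_N$ are bounded. Every subsequence thus has a further subsequence along which $w^N\to w$ weak-$*$ in $L^\infty$ and $\tau_N\to\tau$.

The map $x\mapsto a(x)\otimes a(x)$ is continuous in trace norm, and its discretizations converge uniformly. Hence $G_N(w^N)\to G(w)$ in trace norm, and $\psi_N$ converges uniformly to the function $\psi$ formed from $G(w)$. Passing to the limit in (3) gives $w=1$ a.e. on $\{\psi>\tau\}$ and $w=0$ a.e. on $\{\psi<\tau\}$, which implies (5). As in Lemma 1,
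$$\Phi(G(v))-\Phi(G(w))\ge c\|G(v-w)\|_F^2$$
for all feasible $v$. So $w$ is optimal and $G_*=G(w)$ is unique.

Suppose that $\tau<\tau'$ both satisfy (5). Then $\{\psi\le\tau\}$ and $\{\psi\ge\tau'\}$ are nonempty, while $\{\tau<\psi<\tau'\}$ has measure zero. This is impossible for a continuous function on a rectangle. The limits are therefore independent of the subsequence.

Finally, $\psi>0$ a.e. by analyticity, so $r<1$ forces $\tau>0$. □

**Definition 1** The *degree* $\delta$ of a holomorphic function $g$ on $U$ is the least degree of an irreducible algebraic curve in $\mathbb C^P$ that has a local branch, at some point of $\Omega$, on which $g$ vanishes. If there is no such curve, then $\delta=\infty$. The degree of the design problem is that of $\psi-\tau$. We call the problem *transcendental* if its degree is infinite.

## 3 Counting grid points on level sets

In this section $g_N\to g$ is any uniformly convergent sequence of holomorphic functions on $U$. After an affine change of variables, $\Omega=[0,1]^P$ and the candidates lie in $(2N)^{-1}\mathbb Z^P$. We pass to subsequences without changing notation.

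### 3.1 A local lemma

Let $T_N\subset(2N)^{-1}\mathbb Z^P\cap\Omega$ be finite sets that shrink to a point $x_0$. Let $\mathcal P_D$ be the space of complex polynomials of degree at most $D$, and let $I_N(D)$ be the subspace vanishing on $T_N$.

Grassmannians are compact. After a diagonal extraction, we may therefore assume that, for each $D$, the spaces $I_N(D)$ eventually have constant dimension and converge to a subspace $I(D)$. The inclusions $I_N(D)\subset I_N(D+1)$ and $z_jI_N(D)\subset I_N(D+1)$ pass to the limit, so $I=\bigcup_DI(D)$ is an ideal. Its zero set $V\subset\mathbb C^P$ contains $x_0$.

**Lemma 3** *Suppose that $|T_N|\to\infty$, that $\operatorname{diam}T_N\le N^{-\eta}$ for some $\eta>0$, and that $|g_N|\le N^{-A_N}$ on $T_N$ with $A_N\to\infty$. Then $g$ vanishes on an irreducible component of positive dimension of the analytic germ of $V$ at $x_0$.*

The proof compares two dimensions. Polynomials take many independent values on $T_N$. If the conclusion failed, few Taylor terms would suffice to approximate all of them there.

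*Proof* Put $\kappa=\max\{1,\dim V\}$ and $h(D)=\dim\mathcal P_D/I(D)$. For large $N$, the number $h(D)$ is the dimension of the restriction of $\mathcal P_D$ to $T_N$. Since $\mathcal P_D$ interpolates arbitrary values at $D+1$ points, $h(D)\ge D+1$. Moreover, $I(D)\subset I$, and some $\dim V$ of the coordinates are algebraically independent modulo $I$. Together these facts give
$$h(D)\ge D^\kappa/\kappa!. \tag{6}$$

Suppose that the conclusion fails. Then the germ of $V\cap\{g=0\}$ at $x_0$ has dimension at most $\kappa-1$. Let $\mathcal O$ be the ring of holomorphic germs at $x_0$, with maximal ideal $\mathfrak m$. The Hilbert–Samuel function of a Noetherian local ring is eventually a polynomial whose degree is the dimension of the ring [2, Ch. 11]. Hence
$$b(t):=\dim_{\mathbb C}\mathcal O/(I\mathcal O+g\mathcal O+\mathfrak m^t)=O(t^{\kappa-1}). \tag{7}$$
By (6) and (7), we can fix $D$ so large that, with $t=\lceil3D/\eta\rceil$, the numbers $b=b(t)$ and $h=h(D)$ satisfy $b\le h/2$. From now on, constants may depend on $D$ and $t$.

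Choose a basis of $\mathcal O/\mathfrak m^t$ consisting of $b$ polynomials $u_1,\dots,u_b$ and of functions $\varphi_j$, each of which belongs to $I$ or is a polynomial multiple of $g$. On a fixed ball about $x_0$, each $\varphi_j$ is a uniform limit of functions $\varphi_{j,N}$ that are $O(N^{-A_N})$ on $T_N$. In the first case we take elements of $I_N(D')$ for a suitable fixed $D'$. In the second we take the same multiple of $g_N$.

Pick $\xi_N\in T_N$. The matrix of Taylor coefficients of order less than $t$ of the functions $u_i$ and $\varphi_{j,N}$ at $\xi_N$ converges to an invertible matrix. For large $N$, each monomial of degree at most $D$ can thus be written as
$$z^\alpha=\sum_{i=1}^b c_{\alpha i}u_i+\sum_j c'_{\alpha j}\varphi_{j,N}+\rho_\alpha,$$
where the coefficients are bounded uniformly in $N$ and $\rho_\alpha$ vanishes to order $t$ at $\xi_N$. The $\rho_\alpha$ are uniformly bounded on the ball, so Cauchy's estimates give $\rho_\alpha=O(N^{-\eta t})$ on $T_N$. Since $A_N\to\infty$,
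$$z^\alpha=\sum_{i=1}^b c_{\alpha i}u_i+O(N^{-3D})\quad\text{on }T_N. \tag{8}$$

Now choose $h$ monomials of degree at most $D$ and $h$ points of $T_N$ whose evaluation matrix is nonsingular. Its entries lie in $(2N)^{-D}\mathbb Z$, so its determinant has modulus at least $(2N)^{-Dh}$.

By (8), the same matrix is the sum of a bounded matrix of rank at most $b$ and a matrix with entries $O(N^{-3D})$. Expanding by rows shows that its determinant is $O(N^{-3D(h-b)})=O(N^{-3Dh/2})$. The two bounds are incompatible for large $N$. □

### 3.2 The counting theorem

We need two classical bounds for the number of integer points of a plane curve in $[0,B]^2$. Both are uniform in the coefficients of the curve.

(BP) An absolutely irreducible curve of degree $\delta$ has $O_{\delta,\epsilon}(B^{1/\delta+\epsilon})$ such points [4, Theorem 5]. The case $\delta=1$ is trivial.

(E) An ellipse has $O_\epsilon(B^\epsilon)$ such points.

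To see (E), note that an ellipse through five such points has an equation with integer coefficients of size $B^{O(1)}$. Completing squares gives $X_1^2+\Delta X_2^2=R$, where $\Delta$ and $R\le B^{O(1)}$ are positive integers, and the integers $X_1,X_2$ determine the point. The field $\mathbb Q(\sqrt{-\Delta})$ has at most six units, and its number of ideals of norm $R$ is at most the number of divisors of $R$. The divisor bound gives (E).

**Theorem 1** *Let $g$ have degree $\delta$, and assume one of the following.*

*(a) $\delta=\infty$. Set $\theta=0$.*

*(b) $P=2$, $g\not\equiv0$ and $\delta<\infty$. Set $\theta=1/\delta$.*

*(c) $g$ extends to a real-analytic function on $\mathbb R^P$ with a nonzero limit at infinity. Set $\theta=P-5/3$.*

*Then for every $\epsilon>0$ there is an $A$ such that $S_N(A)=\{x_k:|g_N(x_k)|\le N^{-A}\}$ has $O(N^{\theta+\epsilon})$ elements.*

*Proof* If the claim fails for some $\epsilon$, there are $A_N\to\infty$ such that $|S_N(A_N)|\ge N^{\theta+\epsilon}$ along a subsequence. Put $\eta=\epsilon/(2P)$, and cover $\Omega$ by $O(N^{\epsilon/2})$ sets of diameter at most $N^{-\eta}$. One of them contains a set $T_N\subset S_N(A_N)$ with $|T_N|\ge cN^{\theta+\epsilon/2}$. We may assume that the $T_N$ shrink to a point $x_0\in\Omega$.

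In case (a), Lemma 3 shows that $g$ vanishes on a local component of an irreducible algebraic variety of positive dimension. Intersect with general hyperplanes through $x_0$ until the variety becomes a curve. Each intersection lowers the dimension of the local component by at most one. So $g$ vanishes on a branch of an algebraic curve at $x_0$, contradicting $\delta=\infty$.

In case (c), first fix the last $P-2$ coordinates by the pigeonhole principle, and restrict $g_N$ and $g$ to the corresponding planes. The restrictions converge uniformly near $x_0$, and the restriction of $g$ still has a nonzero limit at infinity. In both remaining cases we are then in the plane, with $g\not\equiv0$ and
$$|T_N|\ge cN^{1/\delta_0+\epsilon/2}, \tag{9}$$
where $\delta_0=\delta$ in case (b) and $\delta_0=3$ in case (c).

Lemma 3 implies $V\ne\mathbb C^2$, so $I(D)\ne0$ for some $D$. Thus $T_N$ lies on a curve of degree at most $D$ for all large $N$. Keeping at least a fraction $1/D$ of its points, we may assume that $T_N\subset\{p_N=0\}$, where $p_N$ is irreducible over $\mathbb C$ and has a fixed degree $\delta'$. Inequality (9) persists with a smaller $c$.

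By Bézout's theorem, $p_N$ spans the space of polynomials of degree at most $\delta'$ that vanish on $T_N$. That space is defined over $\mathbb Q$, so we may take $p_N$ real. Comparing (9) with (BP) gives $\delta'<\delta_0$.

Normalize the coefficients so that $p_N\to p\ne0$, and apply Lemma 3 to the new sets $T_N$. Their limit ideal contains $p$. Hence $g$ vanishes on a branch of $\{p=0\}$ at $x_0$. Since $\deg p<\delta_0$, this is a contradiction in case (b).

In case (c), we have $\delta'\le2$. By (9) and (E), the curve $\{p_N=0\}$ is not an ellipse for large $N$. The quadratic part of $p_N$ is therefore not definite, and neither is that of $p$. Since $p$ has the real zero $x_0$, it defines a parabola, a hyperbola, or a union of real lines. Every branch at $x_0$ thus contains an arc of an unbounded connected real-analytic curve in $\mathbb R^2$. By analyticity, $g$ vanishes on that whole curve, which contradicts its nonzero limit at infinity. □

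## 4 Fractional weights and the integrality gap

We now apply the counting theorem to $g_N=\psi_N-\tau_N$.

**Theorem 2** *Under Assumption 1, for either design criterion, assume one of the following.*

*(a) The problem is transcendental. Set $\theta=0$.*

*(b) $P=2$, $\psi$ is not constant, and the problem has degree $\delta<\infty$. Set $\theta=1/\delta$.*

*(c) The kernel is decaying. Set $\theta=P-5/3$.*

*Then, for every $\epsilon>0$, every solution $w$ of (1) and every admissible rounding $\tilde w$ of it satisfy*
$$\operatorname{fr}(w)=O(N^{\theta+\epsilon}),\qquad \phi(\tilde w)-\phi(w)=O(N^{2\theta-2P+\epsilon}).$$
*There is also an exponent $A'$ such that the same gap bound holds for the thresholding of any feasible $v$ with $\phi(v)\le\phi(w)+N^{-A'}$.*

*Proof* By Lemma 2, $g_N\to g=\psi-\tau$ uniformly on $U$. If $f$ is decaying, then $\psi$ is real-analytic on $\mathbb R^P$ and tends to zero at infinity, so $g$ tends to $-\tau\ne0$. Theorem 1 therefore applies in each case. It gives an $A$, which we may take to be at least $P$, such that $S=S_N(A)$ has $O(N^{\theta+\epsilon/2})$ elements.

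By (3), every fractional entry of $w$ belongs to $S$, and an admissible rounding agrees with $w$ outside $S$. Lemma 1 gives the gap bound.

For the last claim, take $A'=A+2P+1$. Outside $S$, inequality (4) gives $|v_k-w_k|\le nN^{A-A'}<1/n$. An entry of $v$ below $1/n$ cannot be among its $n_0$ largest, since otherwise
$$\sum_kv_k<n_0-1+\frac{n-n_0+1}{n}\le n_0.$$
An entry above $1-1/n$ must be among them, since otherwise $\sum_kv_k>(n_0+1)(1-1/n)\ge n_0$. The thresholding of $v$ thus agrees with $w$ outside $S$, and Lemma 1 applies again. □

The gravity kernel $f(x,y)=d\,(d^2+\|x-y\|^2)^{-3/2}$ is holomorphic for $\|\operatorname{Im}x\|<d$ and is decaying. Case (c) with $P=2$ gives the following.

**Corollary 1** *Consider the two-dimensional gravity surveying problem of [15], with any depth $d>0$, any $\sigma>0$ and any $r\in(0,1)$. Every relaxed A- or D-optimal design has $O(n^{1/6+\epsilon})$ fractional weights. Thresholding, and SUR in any order, have gap $O(n^{-5/3+\epsilon})$.*

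Hypothesis (a) concerns the solution of the limiting problem, which is not known explicitly. It can nevertheless be verified by following a hypothetical algebraic curve to infinity. Let $\mathcal M$ be the field of germs of meromorphic functions at $\zeta=\infty$. We use a standard fact about exponentials.

**Lemma 4** *If $L_1,\dots,L_k\in\mathcal M$ have pairwise unbounded differences, then $e^{L_1},\dots,e^{L_k}$ are linearly independent over $\mathcal M$. Consequently, for arbitrary $L_i\in\mathcal M$, a finite sum $\sum_ic_ie^{L_i}$ whose coefficients $c_i\in\mathcal M$ vanish at infinity cannot be a nonzero constant.*

*Proof* Write a shortest relation as $1+\sum_{i\ge2}c_ie^{L_i-L_1}=0$, with all $c_i\neq0$. Differentiation gives a shorter relation, so each $c_ie^{L_i-L_1}$ is constant. This is impossible because $e^{L_i-L_1}$ has an essential singularity.

For the second claim, merge the terms whose exponents have bounded difference. The constant must then equal the merged term with bounded exponent, which vanishes at infinity. □

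**Theorem 3** *Let $Q=P$ and $\beta>0$. For both criteria, all rectangles $\Omega$ and $Y$, and all parameter values allowed in Sect. 2, the design problem is transcendental for*

*(i) the band-limited kernel $f(x,y)=\prod_j\dfrac{\sin\beta(x_j-y_j)}{x_j-y_j}$;*

*(ii) the Laplace kernel $f(x,y)=e^{-x\cdot y}$;*

*(iii) the Gaussian kernel $f(x,y)=e^{-\beta\|x-y\|^2}$, when $P=2$.*

*In these cases $\operatorname{fr}(w)=O(n^\epsilon)$, and every admissible rounding has gap $O(n^{-2+\epsilon})$.*

*Proof* In each case $\psi$ is entire. If $\psi=\tau$ on a branch of an irreducible algebraic curve, then $\psi=\tau$ on the whole curve. Parametrize a branch at infinity by $z(\zeta)$, with coordinates in $\mathcal M$. Let $J\ne\emptyset$ index the unbounded coordinates. We show that $\psi(z(\zeta))\equiv\tau>0$ is impossible.

(i) Expand the sines with $j\in J$ into exponentials. This writes $a(z(\zeta))$ as a finite sum of terms $e^{L(\zeta)}a_L(\zeta)$, where $L\in\mathcal M$ and $a_L$ is a vector-valued function holomorphic at infinity. Each $a_L$ vanishes there because of the factors $1/(z_j-y_j)$. Thus $\psi(z(\zeta))$ is a sum of the kind excluded by Lemma 4.

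For the other kernels we need a representation of $\psi$. Let $w$ solve the limiting problem. Then $G_*=T^*T$, where $T:H\to L^2(\mu)$ is given by $(Tu)(x)=\sqrt{w(x)}\langle a(x),u\rangle$. Write $(\sigma+t)^{-q}=\sigma^{-q}-t\chi(t)$, with $\chi$ continuous on $[0,\infty)$. Then
$$(\sigma I+G_*)^{-q}=\sigma^{-q}I-T^*\chi(TT^*)T.$$
With $K(z,x)=\langle a(z),a(x)\rangle$, it follows that
$$\psi(z)=\sigma^{-q}K(z,z)-\big\langle\Theta K(z,\cdot),K(z,\cdot)\big\rangle_{L^2(\mu)} \tag{10}$$
for a bounded operator $\Theta$ on $L^2(\mu)$.

(ii) Let $Y=\prod_j[\ell_j,\ell_j']$. Then
$$K(z,x)=\gamma\prod_j\frac{e^{-\ell_j(z_j+x_j)}-e^{-\ell_j'(z_j+x_j)}}{z_j+x_j}.$$
Expand the factors with $j\in J$. Both $K(z(\zeta),z(\zeta))$ and the $L^2(\mu)$-valued function $K(z(\zeta),\cdot)$ become finite sums of exponentials whose coefficients are holomorphic and zero at infinity. By (10), Lemma 4 applies again.

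(iii) Formula (10) can be written as
$$\psi(z)=\gamma\sigma^{-q}\int_Yf(z,y)^2\,dy-\iint_{Y\times Y}R(y,y')f(z,y)f(z,y')\,dy\,dy',$$
where $R(y,y')=\gamma^2\langle\Theta f(\cdot,y),f(\cdot,y')\rangle$ is bounded.

Suppose that one coordinate of $z(\zeta)$ grows faster than the other. Choose a ray on which its leading term is real. On that ray, $\operatorname{Re}\,(z-y)\cdot(z-y)\to+\infty$ uniformly in $y$, so $\psi\to0$, a contradiction.

Both coordinates therefore have a pole of the same order $p\ge1$. Choose a ray on which neither leading term is purely imaginary. Let $y^0$ be the corner of $Y$ that maximizes $\operatorname{Re}\,z\cdot y$ far out on this ray. We have
$$f(z,y)=f(z,y^0)\,e^{2\beta z\cdot(y-y^0)}\,e^{\beta(\|y^0\|^2-\|y\|^2)}.$$
Integration by parts in each variable, and a direct estimate of the modulus, give
$$\int_Yf(z,y)^2dy=f(z,y^0)^2\,\frac{\pm1+o(1)}{16\beta^2z_1z_2},\qquad\int_Y|f(z,y)|\,dy=O\big(|f(z,y^0)|\,|\zeta|^{-2p}\big).$$
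The first term of $\psi$ thus dominates the second, and $\tau\asymp|f(z,y^0)|^2|\zeta|^{-2p}$. Taking logarithms yields
$$-\beta\operatorname{Re}\,(z-y^0)\cdot(z-y^0)=p\log|\zeta|+O(1).$$
On a ray, the left side is a polynomial in $|\zeta|$ plus a bounded term. This is a contradiction.

The final assertion is Theorem 2(a). □

## 5 Examples attaining the bounds

Take $\Omega=[-\frac12,\frac12]^P$, $Y=[0,1]^P$, midpoint grids with $m=n$, and $\sigma_{noise}=1$. Let
$$f(x,y)=1+\sqrt2\,\omega(x)\cos2\pi y_1,$$
where $\omega\not\equiv0$ is analytic and odd in the first coordinate. Write $\omega_k$ for its value at the $k$th candidate. For $N\ge3$, the functions $1$ and $\sqrt2\cos2\pi y_1$ remain orthonormal after sampling. In that basis,
$$G_N(w)=\frac1n\sum_kw_k\begin{pmatrix}1&\omega_k\\ \omega_k&\omega_k^2\end{pmatrix}.$$

If $w$ is even in the first coordinate, this matrix is diagonal. The sensitivity function formed from $w$ is then $\alpha_N+\alpha_N'\omega^2$, with $\alpha_N,\alpha_N'>0$. By convexity, an even optimum always exists. Hence $\psi=\alpha+\alpha'\omega^2$ with $\alpha'>0$. By (5), $\tau=\alpha+\alpha'\lambda^2$ for some $\lambda>0$.

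**Theorem 4** *Let $\omega(x)=x_1\sum_{j=2}^Pe^{x_j}$. The problem is transcendental. If the budgets $n_0$ are odd, then for large $N$ every feasible binary design has gap at least $c\,n^{-2}$, with $c>0$.*

*Proof* Suppose that $\omega\equiv\lambda$ or $\omega\equiv-\lambda$ on an irreducible algebraic curve through a point of $\Omega$. Then $\sum_{j\ge2}e^{z_j}=\pm\lambda/z_1$ on the curve. Some $z_j$ with $j\ge2$ is nonconstant, since otherwise the curve would be a point. Choose a branch at infinity on which this $z_j$ is unbounded.

Let $J'$ be the set of indices $i\ge2$ for which $z_i-z_j$ is bounded on that branch. By Lemma 4, $\sum_{i\in J'}e^{z_i-z_j}$ vanishes on the branch and hence on the curve. This sum is positive at a real point, a contradiction.

For the lower bound, let $w$ be an even optimum. For large $N$, write $\tau_N=\alpha_N+\alpha_N'\lambda_N^2$, where $\lambda_N\to\lambda$. Let $s_k=1$ if $\omega_k\ge0$ and $s_k=-1$ otherwise. By (3), $w_k=0$ where $\omega_k=0$, so $\sum_kw_ks_k=0$. For any feasible binary $\tilde w$, the sum $\sum_k\tilde w_ks_k$ is odd. Therefore
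$$\begin{aligned}\lambda_N&\le\Big|\sum_k(\tilde w_k-w_k)\omega_k\Big|+\sum_k|\tilde w_k-w_k|\,\big||\omega_k|-\lambda_N\big|\\&\le n\|G_N(\tilde w-w)\|_F+\frac{n\,L(\tilde w)}{\alpha_N'\lambda_N}.\end{aligned}$$
One of the last two terms is at least $\lambda_N/2$, and (4) completes the proof. □

The next example shows that the dependence on the degree is also genuine.

**Theorem 5** *Let $P=2$, let $\delta\ge1$ be an integer, and let $\omega(x)=x_1/(1+x_2^\delta)$. Let $N=5M^\delta$ with $M$ odd. There are budgets satisfying Assumption 1 for which the problem has degree $\delta$ and has optima $w$ with*
$$\operatorname{fr}(w)\ge cN^{1/\delta},\qquad\phi(\tilde w)-\phi(w)\ge cN^{2/\delta-4}.$$
*Here $\tilde w$ is obtained by SUR, scanning the grid line by line in the direction of increasing $x_1$.*

*Proof* Set $w_k$ equal to $1$, $\frac12$ or $0$ according as $|\omega_k|$ is greater than, equal to or less than $\frac15$. The half weights occur in mirror pairs, so $n_0=\sum_kw_k$ is an integer. Also $n_0/n\to\mu\{|\omega|>\frac15\}\in(0,1)$.

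The vector $w$ is even and satisfies (3), so it is optimal. The limiting level set consists of the two irreducible curves $5x_1=\pm(1+x_2^\delta)$, and the problem has degree $\delta$.

Since $N$ is odd, the grid is $N^{-1}\mathbb Z^2\cap\Omega$. It contains the $2M$ points
$$\Big(\pm\frac{M^\delta+j^\delta}{N},\ \frac jM\Big),\qquad j\in\mathbb Z,\quad|j|<M/2,$$
all of which have weight $\frac12$. Thus $\operatorname{fr}(w)\ge2M$.

Each grid line of constant $x_2$ contains either no fractional weight or one mirror pair. SUR rounds the left member of each pair down and the right member up. The off-diagonal entry of $G_N(\tilde w-w)$ is therefore $\operatorname{fr}(w)/(10n)$, and (4) gives the gap bound. □

For $\delta=1$ we recover the $N$ fractional weights and the gap $N^{-2}$ suggested by the geometric count in Sect. 1. Analyticity alone therefore cannot give faster rates for SUR.

## 6 Conclusions

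For the analytic kernels covered by Theorem 2, the optimality conditions decide all but a small number of sensor locations, and that number is controlled by lattice points on a level set. In the transcendental case only $n^{o(1)}$ weights remain. All admissible roundings then achieve the gap $O(n^{-2+\epsilon})$, whose exponent is best possible in general.

The results have several limitations. Our constants come from compactness and are not effective. Corollary 1 thus settles the asymptotic behavior of thresholding but does not predict its performance on the grids used in [15], where SUR did better. The lower-bound examples have rank two, and in Theorem 5 we selected one among many optima. Transcendence of the Gaussian problem is proved only in the plane.

Finally, we have not determined whether the gravity problem is transcendental, and we do not claim that the exponents in Corollary 1 are sharp. They come from a possible cubic branch of the level set. Excluding all algebraic branches would lower the count to $O(n^\epsilon)$ and the gap to $O(n^{-2+\epsilon})$.
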